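# Nonparametric Regression with Common Factors in Place of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates for kernel regression with common shocks are usually derived by assuming that the regression function is smooth given the shock. This paper finds the best rates possible without that assumption when the outcome and $k$ regressors follow a linear factor model with finitely or infinitely many factors. Loadings and factors are bounded, the factors and regressor loadings have bounded conditional densities, and the factor strengths $\lambda_1\ge\lambda_2\ge\cdots$ are summable and satisfy a tail condition. The minimax density-weighted integrated squared error is then of exact order $\min_N[n^N(\lambda_1\cdots\lambda_N)^k]^{-1/(N+k)}$. A kernel estimator attains it without knowing the number of factors or their strengths. With more than $k$ factors, the same formula gives the pointwise rate once the $k$ strongest factors are deleted. Both lower bounds hold even if the factors and regressor loadings are observed. Where the regressor density is bounded away from zero, $k$ factors guarantee pointwise consistency of kernel regression, $k+1$ guarantee uniform consistency, and $k+4$ guarantee the usual pointwise rate $n^{-2/(4+k)}$. Examples show that none of these numbers can be lowered.

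JEL Classifications: C13, C14, C21.

KEYWORDS: Nonparametric regression, common shocks, factor models, minimax lower bounds, Besicovitch sets

## 1 Introduction

When every unit in a cross section is exposed to the same shock $C$, a large sample reveals the distribution of the data given the realized shock. The natural estimand of a regression is therefore the random function $m(x,C)=E[Y\mid X=x,C]$. Andrews (2005) develops this point for least squares, and Souza-Rodrigues (2016) develops it for kernel regression. The latter argues that microeconometric models should allow for an unknown and possibly infinite number of common factors. He proves that the Nadaraya-Watson estimator with $k$ regressors converges at rate $n^{-2/(4+k)}$ and is asymptotically mixed normal, provided that $m(\cdot,C)$ and the conditional density of $X$ are twice continuously differentiable.

In a factor model, however, $m(\cdot,C)$ is a derived object. It reflects the joint distribution of unobserved loadings, about which little is known. One may therefore ask how much of the theory survives without smoothness, and whether the number of factors matters for the rate.

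This paper answers both questions for linear factor models with bounded loadings and factors, under the density and tail conditions of Section 2. The outcome loadings may depend on the regressor loadings in an arbitrary measurable way. Without common factors, no uniform rate is then possible (Györfi, Kohler, Krzyżak, and Walk (2002, Chapter 3)). With factors of strengths $\lambda_1\ge\lambda_2\ge\cdots$, we show that the minimax density-weighted integrated squared error is of exact order

$$\rho_n(\lambda)^2=\min_{N\ge0}\left[n^N(\lambda_1\cdots\lambda_N)^k\right]^{-1/(N+k)}.\tag{1}$$

For a fixed finite number $J$ of factors, this is of order $n^{-J/(J+k)}$, so each factor is worth half a derivative. With infinitely many factors the rate is nearly parametric, but never parametric. At a single point the $k$ strongest factors are lost: if $J>k$, the rate is (1) evaluated at $(\lambda_{k+1},\lambda_{k+2},\dots)$. We also show that the rate and limit distribution of Souza-Rodrigues hold for his estimator, without his conditional smoothness assumptions, when $J\ge k+4$. When $k<J<k+4$, there is a single data generating process under which no estimator attains his rate.

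The main step is the lower bound. The distribution of the loadings is fixed before the factors are drawn, so one cannot perturb $m(\cdot,c)$ separately for each realization $c$. We construct one prior on the loadings that is difficult for every $c$ at once. Its complexity is a product with one term for each factor, and this is what allows the bound to remain sharp with infinitely many factors.

The closest paper is Souza-Rodrigues (2016). His model permits nonseparable shocks, which our linear structure does not. Smoothness conditions of his kind alone cannot deliver a uniformly faster rate, because they include the i.i.d. problem of Stone (1980). Among later contributions, Schafgans and Zinde-Walsh (2026) dispense with the regressor density and allow a factor structure in the regressors, but assume a Hölder regression function and mixing data. Comte and Neubert (2026) study adaptive regression under an additive common noise that does not enter the regressors. We know of no earlier minimax rates for $m(x,C)$ in terms of the number or strengths of the factors.

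The smoothing effect behind our upper bounds is classical in analysis. It appears in Sobolev estimates for the Radon transform (Natterer (1986)), in velocity averaging (Golse, Lions, Perthame, and Sentis (1988)), and in the regularity of typical projections (Falconer (1980), Peres and Schlag (2000)). Our Lemma 1 is a version of these estimates that tracks the number and strengths of the factors. In tomography and random coefficient models the same effect makes estimation ill-posed (Johnstone and Silverman (1990), Hoderlein, Klemelä, and Mammen (2010)). Those papers observe many projections and recover the latent distribution, whereas we observe one projection and estimate a feature of it. Related phenomena arise in the near-linearity of high-dimensional projections (Hall and Li (1993)) and in the approximation of local times (Altmeyer (2017), Jaramillo, Nourdin, and Peccati (2019)).

Section 2 sets out the model and the regularity of its conditional densities. Section 3 states the rates and the examples, and Section 4 concludes. All proofs are in the Appendix.

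## 2 Factor Model and Conditional Densities

We observe $(Y_i,X_i)\in\mathbb R\times\mathbb R^k$, $i=1,\dots,n$, where

$$X_i=V_i+\sum_{j=1}^{J}S_{ij}C_j,\qquad Y_i=W_{i0}+\sum_{j=1}^{J}W_{ij}C_j+\varepsilon_i,\tag{2}$$

and $0\le J\le\infty$. The $C_j$ are scalar common factors. The vectors $S_{ij}\in\mathbb R^k$ and the scalars $W_{ij}$ are loadings, and $V_i$ and $W_{i0}$ are the loadings on a constant factor. Write $S_i=(S_{ij})_{j\ge1}$, $W_i=(W_{ij})_{j\ge0}$, and $sc=\sum_{j\ge1}s_jc_j$.

The regressor equation is the cross-sectional analogue of the one in Pesaran (2006). A linear regression of $Y_i$ on $X_i$ with individual effects and factor errors has reduced form (2). Because $W_i$ may depend on $(V_i,S_i)$, the function $m(\cdot,C)$ is nonparametric even though (2) is linear in $C$.

**Data Generation.** Fix $L\ge1$ and strengths $\lambda_1\ge\lambda_2\ge\cdots\ge0$ with $\sum_j\lambda_j\le1$, where $\lambda_j>0$ exactly when $j\le J$. Put $\Lambda_N=\lambda_1\cdots\lambda_N$ and $\Lambda_0=1$.

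**Assumption 1** *(i) The vectors $(V_i,S_i,W_i,\varepsilon_i)$ are i.i.d. and independent of $C$.*

*(ii) $\varepsilon_i$ is independent of $(V_i,S_i,W_i)$, with $E\varepsilon_i=0$, $E\varepsilon_i^2\le1$, and $E\varepsilon_i^4\le3L$.*

*(iii) $V_i\in[-2,2]^k$, $S_{ij}\in[-1,1]^k$, $|W_{ij}|\le1$, and $|C_j|\le\lambda_j$.*

**Assumption 2** *For every integer $0\le N\le J$:*

*(i) given $(S_{ij})_{j>N}$, the vector $(V_i,S_{i1},\dots,S_{iN})$ has a Lebesgue density bounded by $L^{N+1}$;*

*(ii) given $(C_j)_{j>N}$, the vector $(C_1,\dots,C_N)$ has a Lebesgue density bounded by $L^N/\Lambda_N$.*

**Assumption 3** *There is $A\ge1$ such that $\sum_{j\ge N}\lambda_j\le AN\lambda_N$ for all $N\ge1$.*

Let $\mathcal P(\lambda,L)$ be the class of data generating processes that satisfy Assumptions 1 and 2. Assumption 2 says that each factor is genuinely random and has genuinely heterogeneous loadings. It holds, for example, when $V_i$, the $S_{ij}$, and the $C_j/\lambda_j$ are independent with densities bounded by $L$. It requires no continuity and places no restriction on $W_i$. Assumption 3 is used only for the lower bounds. For finite $J$ it holds with $A=\max(J,1)$.

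**Remark 1** *The distribution of the loadings may depend on a further common shock $C^*$ of any kind. For instance, $W_{i0}=C^*(V_i,S_i)$ may be a random function of individual characteristics, as in Souza-Rodrigues (2016). If Assumptions 1 and 2 hold given $C^*$, then conditioning shows that all positive results below apply to the estimand $m(x,C,C^*)$.*

### 2.1 Regularity of Conditional Densities

By Assumption 2(i) with $N=0$, the regressor has a conditional density $f(x|C)\le L$. Also, $|m(x,C)|\le2$. Define

$$F(x)=\big(f(x|C),\;m(x,C)f(x|C)\big),\qquad Z_i=(1,Y_i).$$

The Fourier transform of $F$ is $\widetilde F(t)=E[Z_ie^{\mathrm it'X_i}\mid C]$. Throughout, $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set.

**Lemma 1** *Let Assumptions 1 and 2 hold. There is $B\ge1$, depending only on $k$ and $L$, such that for every integer $0\le N\le J$,*

$$E\int|t|^N|\widetilde F(t)|^2\,dt\le B^{N+1}/\Lambda_N.$$

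If $J>k$, the Cauchy-Schwarz inequality shows that $\widetilde F$ is almost surely integrable. Then $F$ has a continuous version, which we always use.

To express the rates, define

$$\mu(T)=\prod_{j\ge1}\max(1,T\lambda_j)=\max_{N\ge0}T^N\Lambda_N,$$

and let $T_n=T_n(\lambda)\ge1$ solve $T_n^k\mu(T_n)=n$. Then $T_n=\min_N(n/\Lambda_N)^{1/(N+k)}$. Here and in (1), the minimum is over integers $0\le N\le J$. It follows that

$$\rho_n(\lambda)^2=T_n^k/n=1/\mu(T_n).\tag{3}$$

Since $\lambda_j\le1/j$, we have $\mu(T)\le e^T$, and hence

$$T_n\ge\max\{1,\ (\log n)/(k+1)\}.\tag{4}$$

Finally, write $\lambda^-=(\lambda_{k+1},\lambda_{k+2},\dots)$. If $\lambda$ satisfies Assumption 3, then so does $\lambda^-$, with constant $(k+1)A$.

**Example 1** *The following sequences satisfy Assumption 3. The table gives orders as $n\to\infty$.*

| Strengths | $\rho_n(\lambda)^2$ | $\rho_n(\lambda^-)^2$ |
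|---|---|---|
| $J$ fixed and finite | $n^{-J/(J+k)}$ | $n^{-(J-k)/J}$, for $J\ge k$ |
| $\lambda_j\asymp e^{-\gamma j}$, $\gamma>0$ | $n^{-1}\exp(k\sqrt{2\gamma\log n})$ | same order |
| $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$ | $n^{-1}(\log n)^{\alpha k}$ | same order |

*The second row follows from $\log\mu(T)=(\log T)^2/(2\gamma)+O(\log T)$, and the third from $\log\mu(T)\asymp T^{1/\alpha}$.*

## 3 Regression Estimators and Lower Bounds

For a kernel $K$ and bandwidth $h$, let

$$\big(\widehat f(x),\widehat r(x)\big)=\frac1{nh^k}\sum_{i=1}^nZ_i\,K\!\left(\frac{X_i-x}{h}\right),\qquad\widehat m(x)=\frac{\widehat r(x)}{\widehat f(x)},\tag{5}$$

with $\widehat m(x)=0$ if $\widehat f(x)=0$. We measure the error of an arbitrary estimator $\breve m$ by

$$\mathcal L_x(\breve m)=\big(\breve m(x)-m(x,C)\big)^2f(x|C)^2,\qquad\mathcal L(\breve m)=\int\mathcal L_x(\breve m)\,dx.$$

The weight removes the need for a lower bound on the density. It plays no role in our negative results, in all of which $f(\cdot|C)=4^{-k}$ on $D=[-1,1]^k$ and only the error on $D$ is counted.

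### 3.1 Minimax Rates

Let $\widehat m_T$ be the estimator (5) with the sinc kernel $K(u)=\prod_l\sin(u_l)/(\pi u_l)$ (see Davis (1975)) and $h=1/T$, truncated to $[-2,2]$.

To choose $T$ from the data, put $\overline F(t)=n^{-1}\sum_iZ_ie^{\mathrm it'X_i}$. Define the shells $\Omega_0=[-1,1]^k$ and $\Omega_l=[-2^l,2^l]^k\setminus[-2^{l-1},2^{l-1}]^k$ for $l\ge1$. Let $\widehat l$ be the largest $l$ such that

$$2^{kl}\le n\quad\text{and}\quad\int_{\Omega_l}|\overline F(t)|^2dt>48|\Omega_l|/n,$$

or zero if there is none, and set $\widehat T=2^{\widehat l}$. This rule is in the spirit of Lepski (1991) and of block thresholding (Hall, Kerkyacharian, and Picard (1998)). It does not use $J$, $\lambda$, or $L$.

**Proposition 1** *Let Assumption 3 hold. There are positive constants $\overline b=\overline b(k,L)$ and $\underline b=\underline b(k,A)$ such that, for every $n\ge1$:*

1. *$E\,\mathcal L(\widehat m_{\widehat T})\le\overline b\,\rho_n(\lambda)^2$ throughout $\mathcal P(\lambda,L)$.*
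2. *Every estimator $\breve m$, even one that also observes $C$ and $(V_i,S_i)_{i\le n}$, satisfies*
$$\sup_{\mathcal P(\lambda,L)}\Pr\big(\mathcal L(\breve m)\ge\underline b\,\rho_n(\lambda)^2\big)\ge1/7.$$

The constants depend on $\lambda$ only through $A$, so the proposition also covers weak factors whose strengths change with $n$. By (3), a factor improves the rate exactly when its strength exceeds the bandwidth $1/T_n$. By (4), the minimax risk is always at least of order $(\log n)^k/n$.

**Proposition 2** *Let Assumption 3 hold and let $J>k$. There are positive constants $\overline b=\overline b(k,L)$ and $\underline b=\underline b(k,A)$ such that, for every $n\ge1$ and $x\in(-1,1)^k$:*

1. *With $T=BT_n(\lambda^-)$, we have $E\,\mathcal L_x(\widehat m_T)\le\overline b\,\Lambda_{k+1}^{-1}\,\rho_n(\lambda^-)^2$ throughout $\mathcal P(\lambda,L)$.*
2. *Every estimator $\breve m$, even one that also observes $C$ and $(V_i,S_i)_{i\le n}$, satisfies*
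$$\sup_{\mathcal P(\lambda,L)}\Pr\big(\mathcal L_x(\breve m)\ge\underline b\,\rho_n(\lambda^-)^2\big)\ge1/4.$$

To see why $k$ factors are lost, note that $X_i=x$ is a system of $k$ equations. It can be solved for $(C_1,\dots,C_k)$ in terms of the loadings and the remaining factors. Among units located at $x$, a function of the loadings can therefore imitate a function of the first $k$ factors, and the randomness of those factors averages nothing out.

### 3.2 How Many Factors Does the Usual Theory Need?

We now return to the nonnegative kernels used in practice.

**Condition 1** *$K$ is a bounded symmetric probability density with $\int|u|^2K(u)du<\infty$. The bandwidth $h=h_n$ satisfies $h\to0$ and $nh^k\to\infty$.*

**Proposition 3**

1. *Let Assumptions 1 and 2 and Condition 1 hold, with $J\ge k+4$ and $f(x|C)>0$ almost surely. Then*
$$\widehat m(x)-m(x,C)=O_p\big(h^2+(nh^k)^{-1/2}\big),$$
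*which is $O_p(n^{-2/(4+k)})$ for $h\asymp n^{-1/(4+k)}$. If $nh^{k+4}\to0$, then*
$$\sqrt{nh^k}\,\big(\widehat m(x)-m(x,C)\big)\xrightarrow{d}\left(\frac{\sigma^2(x,C)}{f(x|C)}\int K^2\right)^{1/2}N(0,1),$$
*where $\sigma^2(x,C)=\operatorname{Var}(Y\mid X=x,C)$ and the normal variable is independent of $C$. The same conclusions hold if a term $m_1(X_i)$ is added to the outcome, where $m_1$ and its first two derivatives are bounded and continuous.*

2. *Let $k<J<k+4$. There are a single data generating process of the form in Remark 1, with $f(\cdot|C)=4^{-k}$ on $D$, and a constant $b>0$ such that, for every estimator and every $n$,*
$$\Pr\left(|\breve m(0)-m(0,C,C^*)|\ge\frac{b\,n^{-(J-k)/(2J)}}{\log^2(2n)}\right)\ge\frac14.$$
*In particular, no estimator has error $O_p(n^{-2/(4+k)})$.*

For the nonparametric factor model, part 1 recovers the rate and limit distribution in Proposition 1 of Souza-Rodrigues (2016) without his Conditions 2, 4, and 8. Only the structural term $m_1$ has to be smooth. Part 2 holds even for an econometrician who knows the data generating process.

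With fewer factors, consistency itself can fail.

**Proposition 4** *Let Condition 1 hold.*

1. *Let Assumptions 1 and 2 hold. If $J\ge k$, there is a version of $F$ such that, for every $x$, $\widehat m(x)\xrightarrow{p}m(x,C)$ on the event $\{f(x|C)>0\}$. If $J\ge k+1$, then also $\sup_x\mathcal L_x(\widehat m_T)\xrightarrow{p}0$ whenever $T\to\infty$ and $T^{2k}/n\to0$.*

2. *Let $J\le k$, and fix the kernel and the bandwidth sequence. There are a process in $\mathcal P(\lambda,L)$, with $f(\cdot|C)=4^{-k}$ on $D$, and a Borel map $c\mapsto x(c)\in[-\frac12,\frac12]^k$ with the following properties.*
   - *$\widehat m(x(C))$ converges in probability to $1$ along one subsequence and to $-1$ along another.*
   - *For every $c$, every continuous function is at essential supremum distance at least $1$ from $m(\cdot,c)$ on $D$.*
   - *If $J<k$, then $x(c)=0$ for all $c$.*

When $J=k$, the estimator is therefore consistent at every fixed point of positive density, and yet every realization of the shock can produce a point at which it fails. The example is built on a Besicovitch set in the space of loadings.

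## 4 Conclusion

In a linear factor model with bounded, nondegenerate loadings and factors, the common shock supplies the smoothness that kernel regression needs. Formula (1) says exactly how much it supplies, and the lower bounds show that observing the factors and regressor loadings would not improve the rate. We have not treated unbounded loadings, strengths that are square summable but not summable, or the exact rate in the supremum norm.

## A Appendix: Proofs

We drop the index $i$ when convenient. In Sections A.1 and A.2, the symbol $\lesssim$ hides constants that depend only on $k$ and $L$.

### A.1 Proof of Lemma 1

Let $Q$ be a measure, and let $\Phi$ be a map into $\mathbb R^N$ under which the image of $Q$ has a density bounded by $M_0$. For $u\in L_1(Q)\cap L_2(Q)$ and any test function $\varphi$,

$$\left|\int(\varphi\circ\Phi)\,u\,dQ\right|\le M_0^{1/2}\|\varphi\|_2\|u\|_{L_2(Q)}.$$

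The image of $u\,dQ$ therefore has a square integrable density, and Plancherel's theorem gives

$$\int_{\mathbb R^N}\left|\int e^{\mathrm ic'\Phi}u\,dQ\right|^2dc\le(2\pi)^NM_0\int|u|^2dQ.\tag{6}$$

Let $U$ be a function of $(V,S,W)$ with $|U|\le1$, and put $\Psi_U(t,c)=E[Ue^{\mathrm it'(V+Sc)}]$. Fix $(c_j)_{j>N}$. By Assumption 2(i), the vector $(V+\sum_{j>N}S_jc_j,S_1,\dots,S_N)$ has a density $p\le L^{N+1}$. Hence there is a function $q$ with $|q|\le p$, not depending on $c_1,\dots,c_N$, such that

$$\Psi_U(t,c)=\int_{[-1,1]^{kN}}\widetilde q(t,s)\exp\Big(\mathrm i\sum_{j\le N}c_j\,t's_j\Big)ds,\tag{7}$$

where $\widetilde q$ is the Fourier transform of $q$ in its first argument.

Let $\kappa=\kappa(k)$ bound the areas of the hyperplane sections of $[-1,1]^k$. For $t\ne0$, the image of Lebesgue measure on $[-1,1]^{kN}$ under $s\mapsto(t's_1,\dots,t's_N)$ has density at most $(\kappa/|t|)^N$. Apply (6), multiply by $|t|^N$, and integrate over $t$:

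$$\iint|t|^N|\Psi_U|^2\,dc_1\cdots dc_N\,dt\le(2\pi\kappa)^N(2\pi)^k\int q^2\le(2\pi\kappa)^N(2\pi)^kL^{N+1}.$$

Assumption 2(ii) now gives

$$E\int|t|^N|\Psi_U(t,C)|^2dt\le(2\pi)^kL\,(2\pi\kappa L^2)^N/\Lambda_N.$$

Since $\widetilde F=(\Psi_1,\ \Psi_{W_0}+\sum_jC_j\Psi_{W_j})$, with $|C_j|\le\lambda_j$ and $\sum_j\lambda_j\le1$, Minkowski's inequality completes the proof. ∎

Expanding $Y^2$ gives a bound of the same form for $E[Y^2e^{\mathrm it'X}\mid C]$. Thus $E[Y^2\mid X=x,C]f(x|C)$ also has a continuous version when $J>k$.

### A.2 Upper Bounds

For the sinc kernel, the pair in (5) is

$$\widehat F_T(x)=(2\pi)^{-k}\int_{[-T,T]^k}e^{-\mathrm it'x}\overline F(t)\,dt.$$

The value $\widehat m_T(x)$ minimizes $|y\widehat f-\widehat r|$ over $y\in[-2,2]$. Comparing with $y=m$ gives $|\widehat m_T\widehat f-\widehat r|\le2|\widehat f-f|+|\widehat r-mf|$. Therefore

$$f\,|\widehat m_T-m|\le4|\widehat f-f|+2|\widehat r-mf|\le5|\widehat F_T-F|.\tag{8}$$

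We also have $E[|Z|^2\mid X,C]\le6$ and $E[|Z|^4\mid X,C]\lesssim1$.

**Proof of Proposition 1.1.** Put

$$w_l=|\Omega_l|/n,\qquad\Theta_l=\int_{\Omega_l}|\widetilde F|^2,\qquad\mathcal E_l=\int_{\Omega_l}|\overline F-\widetilde F|^2.$$

Then $\sum_{l'\le l}w_{l'}\le2w_l$ and $E[\mathcal E_l\mid C]\le6w_l$.

*Step 1: deviations.* Let $2^{kl}\le n$. Regard $\zeta_i=Z_ie^{\mathrm it'X_i}$ as an element of the real Hilbert space $L_2(\Omega_l;\mathbb C^2)$. Given $C$, the diagonal and off-diagonal terms in the expansion of $\mathcal E_l$ are uncorrelated, so

$$\operatorname{Var}(\mathcal E_l\mid C)\le16n^{-3}E\big[\|\zeta_1\|^4\mid C\big]+2n^{-2}E\big[\langle\zeta_1,\zeta_2\rangle^2\mid C\big].$$

The first expectation is $\lesssim|\Omega_l|^2\lesssim n|\Omega_l|$. The second is at most $36L(2\pi)^k|\Omega_l|$ by Plancherel's theorem, because $X_1-X_2$ has conditional density at most $L$. Hence $\operatorname{Var}(\mathcal E_l\mid C)\lesssim w_l/n$.

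The inequality $(y-a)_+\le y^2/(4a)$, with $y=\mathcal E_l-E[\mathcal E_l\mid C]$ and $a=6w_l$, gives $E(\mathcal E_l-12w_l)_+\lesssim1/n$. By (3) and (4), the sum $\Xi=\sum_{l:\,2^{kl}\le n}(\mathcal E_l-12w_l)_+$ satisfies

$$E\,\Xi\lesssim(1+\log n)/n\lesssim\rho_n^2.$$

*Step 2: the deterministic cutoff.* Let $l^*$ be the smallest integer with $2^{l^*}\ge BT_n$. If $2^{kl^*}>n$, then $\rho_n^2\gtrsim1$, and the bound $\mathcal L\le16L$ suffices. Assume therefore that $2^{kl^*}\le n$. We have $w_{l^*}\lesssim\rho_n^2$. By Lemma 1, the tail $\Theta=\sum_{l>l^*}\Theta_l$ satisfies

$$E\,\Theta\le\min_N\frac{B^{N+1}}{\Lambda_N(BT_n)^N}=\frac B{\mu(T_n)}=B\rho_n^2.$$

*Step 3: the data-driven cutoff.* By Plancherel's theorem,

$$(2\pi)^k\int|\widehat F_{\widehat T}-F|^2=\sum_{l\le\widehat l}\mathcal E_l+\sum_{l>\widehat l}\Theta_l.$$

For $\widehat l<l\le l^*$, the definition of $\widehat l$ gives $\Theta_l\le96w_l+2\mathcal E_l$. The second sum therefore has expectation at most $E\Theta+216w_{l^*}$.

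The first sum is at most $\Xi+24w_{\widehat l}$. If $\widehat l\le l^*$, then $w_{\widehat l}\le w_{l^*}$. If $\widehat l>l^*$, then

$$48w_{\widehat l}<2\Theta_{\widehat l}+2\mathcal E_{\widehat l}\le2\Theta+2\Xi+24w_{\widehat l},$$

so that $24w_{\widehat l}\le2\Theta+2\Xi$. Both sums thus have expectation $\lesssim\rho_n^2$, and (8) finishes the proof. ∎

**Proof of Proposition 2.1.** Write $T^-=T_n(\lambda^-)$, so that $T=BT^-$. The conditional variance of $\widehat F_T(x)$ is at most $6L(T/\pi)^k/n\lesssim\rho_n(\lambda^-)^2$. Its conditional bias is at most $\int_{|t|>T}|\widetilde F|$. For any integer $k<N\le J$, the Cauchy-Schwarz inequality and Lemma 1 give

$$E\left(\int_{|t|>T}|\widetilde F|\right)^2\lesssim\frac{B^{N+1}T^{k-N}}{\Lambda_N}=\frac{B^{k+1}}{\Lambda_k\prod_{j=k+1}^N(T^-\lambda_j)}.$$

If $T^-\lambda_{k+1}\ge1$, the largest value of the product is $\rho_n(\lambda^-)^{-2}$. Otherwise $\rho_n(\lambda^-)=1$, and the choice $N=k+1$ makes the product at least $\lambda_{k+1}$. In both cases the bound is $\lesssim\rho_n(\lambda^-)^2/\Lambda_{k+1}$. Apply (8). ∎

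### A.3 Lower Bounds

All negative results use the following design. The variables $V$, $S_j$, and $C_j$ are independent and uniform on $[-2,2]^k$, $[-1,1]^k$, and $[-\lambda_j,\lambda_j]$, respectively. The outcome is $Y=g(V,S)+\varepsilon$, where $|g|\le1$ and $\varepsilon$ is standard normal. This process belongs to $\mathcal P(\lambda,L)$.

Let $\nu$ be the distribution of $S$, and let $\mathcal C=\prod_j[-\lambda_j,\lambda_j]$. Since $sc\in[-1,1]^k$, we have

$$f(x|c)=4^{-k},\qquad m(x,c)=\int g(x-sc,s)\,d\nu(s)\qquad(x\in D,\ c\in\mathcal C).\tag{9}$$

The first lemma represents infinitely many exponentials through one bounded feature map. It is a bound on a Hilbert space factorization norm, a notion surveyed by Pisier (2012).

**Lemma 2** *Let $(u_j)$ be nonnegative and summable, and let $\epsilon>0$. There are $d<\infty$ and a continuous map $\varphi$ from $[-1,1]^{\mathbb N}$ into the unit ball of $\mathbb C^d$ with the following property. For every real sequence $\beta$ with $|\beta_j|\le u_j$, there is $a\in\mathbb C^d$ such that*

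$$|a|^2\le\prod_j(1+5u_j),\qquad\sup_z\Big|a'\varphi(z)-\exp\Big(\mathrm i\sum_j\beta_jz_j\Big)\Big|\le\epsilon.$$

**Proof.** Consider one coordinate, with $u>0$ and $|\beta|\le u$. Extend $e^{\mathrm i\beta z}$ from $[-1,1]$ by reflection to a Lipschitz function of period 4. Write its absolutely convergent Fourier series as $\sum_\ell\alpha_\ell e^{\mathrm i\pi\ell z/2}$. Parseval's identity gives

$$\sum_\ell|\alpha_\ell|^2=1,\qquad\sum_\ell(\pi\ell/2)^2|\alpha_\ell|^2=\beta^2.$$

Put $\tau=\max(u,\sqrt u)$, and define probabilities $p_\ell=\Sigma^{-1}\big(1+(\pi\ell/(2\tau))^2\big)^{-1}$ on $\mathbb Z$. Comparison with an integral gives $\Sigma\le1+2\tau$, and comparison with $\sum\ell^{-2}$ gives $\Sigma\le1+4\tau^2/3$. Using the first bound for $u\ge1$ and the second for $u<1$,

$$\sum_\ell|\alpha_\ell|^2/p_\ell=\Sigma\,(1+\beta^2/\tau^2)\le1+5u.$$

Thus $e^{\mathrm i\beta z}=a'\varphi(z)$ on $[-1,1]$, where $a_\ell=p_\ell^{-1/2}\alpha_\ell$ and $\varphi_\ell(z)=p_\ell^{1/2}e^{\mathrm i\pi\ell z/2}$. The vector $\varphi(z)$ has unit norm and does not depend on $\beta$.

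Now keep finitely many coordinates, so that the remaining $u_j$ sum to at most $\epsilon/2$. Dropping the others changes the exponential by at most $\epsilon/2$. Take tensor products over the retained coordinates, under which norms multiply. Finally, delete all but finitely many entries of the tensors. By the Cauchy-Schwarz inequality, the additional error is at most $|a|$ times the square root of the deleted product probability. This can be made smaller than $\epsilon/2$ uniformly in $\beta$ and $z$. ∎

The next lemma is the main construction. The case $j_0=0$ gives the integrated bound, and the case $j_0=k$ gives the pointwise bound.

**Lemma 3** *Let $j_0\in\{0,k\}$ with $j_0\le J$. Let $T>0$, $x_0\in D$, and $M=\prod_{j>j_0}(1+10kT\lambda_j)$. There is a family $\{g_\xi:\xi\in\mathbb R^d\}$ of functions of $(v,s)$, bounded by one and continuous in $v$, with the following property.*

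*Take any $c\in\mathcal C$, $\omega\in(0,1]$, and $x\in D$, with $x=x_0$ if $j_0=k$. Put $\psi(\xi)=\int g_\xi(x-sc,s)\,d\nu(s)$. If $\xi\sim N(0,I_d)$, then every statistic $\widehat\psi$ of the sample $\big(V_i,S_i,\omega g_\xi(V_i,S_i)+\varepsilon_i\big)_{i\le n}$ satisfies*

$$\Pr\Big(|\widehat\psi-\omega\psi(\xi)|\ge b_k\,\omega\,(M+nT^{-k})^{-1/2}\Big)\ge1/4,$$

*where $b_k>0$ depends only on $k$.*

**Proof.** *Step 1: removing the first $j_0$ factors.* If $j_0=0$, let $H(s)=I_k$, and let $\mathcal G$ be the set of all $s$. If $j_0=k$, let $\mathcal G$ be the set on which the matrix $(s_1,\dots,s_k)$ has an inverse $H(s)$ with $\|H(s)z\|_\infty\le2\|z\|_\infty$ for all $z$. This holds whenever the matrix is close to $\frac34I_k$, so $\nu(\mathcal G)$ is a positive number depending only on $k$. In both cases, for $s\in\mathcal G$,

$$H(s)(v+sc-x)=H(s)(v-x_0)+y+\sum_{j>j_0}c_jH(s)s_j,\tag{10}$$

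where $y=x_0-x$ if $j_0=0$, and $y=(c_1,\dots,c_k)'$ if $j_0=k$. The vector $y$ does not depend on $(v,s)$.

*Step 2: a function concentrated near $\{X=x\}$.* Let $\mathcal T=\mathbb Z^k\cap[0,T]^k$, which has $R\ge T^k$ elements. For $s\in\mathcal G$, define

$$\eta(v,s)=\frac1R\sum_{t\in\mathcal T}\cos\big(t'H(s)(v+sc-x)\big).$$

Then $\eta(x-sc,s)=1$. Given $s\in\mathcal G$, the vector $H(s)(V+sc-x)$ lies in a cube of side 8. Its density is at most $k^{k/2}$, by Hadamard's inequality. Orthogonality of the exponentials on a cube of side $4\pi$ gives

$$E\,\eta(V,s)^2\le k^{k/2}(4\pi)^k/R.$$

*Step 3: one feature map for all $c$.* Apply Lemma 2 to the coordinates $j>j_0$, with $u_j=2kT\lambda_j$, $\beta_j=2kTc_j$, and $\epsilon=\frac12R^{-1/2}$. Call the resulting coefficient vector $a_c$. For $t\in\mathcal T$ and $s\in\mathcal G$, the numbers $z_j(t,s)=t'H(s)s_j/(2kT)$ lie in $[-1,1]$. Form the stacked vectors

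$$\Big(R^{-1/2}e^{\mathrm it'H(s)(v-x_0)}\varphi(z(t,s))\Big)_{t\in\mathcal T}\qquad\text{and}\qquad\Big(R^{-1/2}e^{\mathrm it'y}a_c\Big)_{t\in\mathcal T}.$$

By (10), the real part of their bilinear product is within $\epsilon$ of $\eta(v,s)$. Separating real and imaginary parts, we obtain real vectors $\phi(v,s)$ and $a$ such that

$$|\phi|\le1,\qquad|a|^2\le M,\qquad|a'\phi-\eta|\le\epsilon\quad\text{for }s\in\mathcal G.$$

The map $\phi$ depends on neither $c$ nor $x$. Set $\phi=0$ for $s\notin\mathcal G$. By Step 2, for some $\Gamma=\Gamma(k)\ge1$,

$$\tfrac12\le a'\phi(x-sc,s)\le\tfrac32\quad(s\in\mathcal G),\qquad E\big(a'\phi(V,S)\big)^2\le\Gamma T^{-k}.\tag{11}$$

Define

$$g_\xi=\tanh(\xi'\phi),\qquad\theta=\tfrac12(M+n\Gamma T^{-k})^{-1/2}\le\tfrac12.$$

*Step 4: shifting $\xi$ moves the estimand.* For each $s$, Chebyshev's inequality gives $\Pr(|\xi'\phi(x-sc,s)|>3)\le1/9$. By Markov's inequality, with probability at least $3/4$ the set $\{s\in\mathcal G:|\xi'\phi(x-sc,s)|\le3\}$ has $\nu$-measure at least $\nu(\mathcal G)/2$. On this event, (11) and the monotonicity of $\tanh$ give

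$$\psi(\xi+\theta a)-\psi(\xi)\ge2\Delta,\qquad\text{where }\Delta=\frac{\nu(\mathcal G)\,\theta}{8\cosh^2(4)}.\tag{12}$$

*Step 5: the shift cannot be detected.* We use Le Cam's two-point argument (see Tsybakov (2009, Chapter 2)) on the joint distribution of $\xi$ and the sample. Under $Q_0$, let $\xi\sim N(0,I_d)$ and let the sample be generated by $\omega g_\xi$. Under $Q_1$, let $\xi\sim N(-\theta a,I_d)$ and let the sample be generated by $\omega g_{\xi+\theta a}$. Since $\tanh$ is 1-Lipschitz, the Kullback-Leibler divergence is at most

$$\tfrac12\theta^2\Big(|a|^2+nE\big(a'\phi(V,S)\big)^2\Big)\le\tfrac18.$$

By Pinsker's inequality, the total variation distance is at most $1/4$. Consider the events

$$\mathcal A_0=\{|\widehat\psi-\omega\psi(\xi)|\ge\omega\Delta\},\qquad\mathcal A_1=\{|\widehat\psi-\omega\psi(\xi+\theta a)|\ge\omega\Delta\}.$$

A change of variables gives $Q_1(\mathcal A_1)=Q_0(\mathcal A_0)$. Whenever (12) holds, at least one of the two events occurs. Hence

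$$\tfrac34\le Q_0(\mathcal A_0)+Q_0(\mathcal A_1)\le2Q_0(\mathcal A_0)+\tfrac14,$$

and $Q_0(\mathcal A_0)\ge1/4$. ∎

**Proof of Propositions 1.2 and 2.2.** For $\tau>0$, let $N$ be the number of indices with $\tau\lambda_j\ge1$. Assumption 3 gives $\tau\sum_{j>N}\lambda_j\le A(N+1)$. Therefore

$$\prod_j(1+\tau\lambda_j)\le(2\tau)^N\Lambda_N\,e^{A(N+1)}\le e^A\mu(2e^A\tau).$$

Apply Lemma 3 with $j_0=0$, $\omega=1$, and $T=T_n/(20ke^A)$. By the last display and (3),

$$M+nT^{-k}\le\big(e^A+(20ke^A)^k\big)\,\rho_n(\lambda)^{-2}.\tag{13}$$

Fix $c$. Then $\breve m(x)$ is a statistic of the sample in Lemma 3, and $m(x,c)=\psi(\xi)$ by (9). So there is $b=b(k,A)>0$ such that, for each $x\in D$, the error at $x$ is at least $b\rho_n$ with probability at least $1/4$.

The fraction of $D$ on which the error is this large has expectation at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. In that case $\mathcal L(\breve m)\ge8^{-k-1}b^2\rho_n^2$. The prior does not depend on $c$, so we may integrate over $c$ and bound the average over $\xi$ by the supremum. This proves Proposition 1.2.

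For Proposition 2.2, take $j_0=k$ and $x_0=x$, and choose $T$ as above with $\lambda^-$ and $(k+1)A$ in place of $\lambda$ and $A$. Then (13) holds with the same substitutions. The functions in (9) are continuous in $x$, so they are the versions used to define $\mathcal L_x$. Lemma 3 gives the result after integration over $c$. ∎

### A.4 Proof of Proposition 3

**Part 1.** Here constants may depend on $K$, $m_1$, and the data generating process. Put $N=k+4$. A direct use of Lemma 1 would lose a logarithm in the bias. We show instead that

$$E\left|\int\chi(t)\Psi_U(t,C)\,dt\right|^2=O(1),\tag{14}$$

uniformly over $|U|\le1$ and over bounded measurable $\chi$ with $|\chi(t)|\le|t|^2$. Since $\Psi_U(\cdot,C)$ is almost surely integrable, Fatou's lemma allows us to assume that $\chi$ has compact support.

Fix $(c_j)_{j>N}$ and use the representation (7). Let $\delta(s)$ be the smallest singular value of $(s_1,\dots,s_k)$, and let $\Phi(s,t)=(t's_1,\dots,t's_N)$. Then

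$$\delta(s)|t|\le|\Phi(s,t)|\le\sqrt{kN}\,|t|.$$

Let $dQ=|t|^4\delta(s)^{1/2}\,ds\,dt$. At a point $w\neq0$, the density of the image of $Q$ under $\Phi$ is at most

$$\int_{|t|\ge|w|/\sqrt{kN}}|t|^4\left(\frac{|w|}{|t|}\right)^{1/2}\left(\frac\kappa{|t|}\right)^{k+4}dt,$$

which is a finite constant not depending on $w$. Apply (6) with $u=\chi\widetilde q/(|t|^4\delta^{1/2})$. Up to a constant, the integral of $|\int\chi\Psi_U\,dt|^2$ over $c_1,\dots,c_N$ is then at most

$$\iint|\widetilde q(t,s)|^2\delta(s)^{-1/2}\,dt\,ds\le(2\pi)^kL^{N+1}E\,\delta(S)^{-1/2}.$$

The last expectation is finite. Indeed, $(S_1,\dots,S_k)$ has a bounded density, because $V$ and the $S_j$ are bounded. Moreover, $\delta^{-1/2}\le\sum_{l\le k}d_l^{-1/2}$, where $d_l$ is the distance from $s_l$ to the span of the other $k-1$ columns, and each $d_l^{-1/2}$ is integrable on the cube. Assumption 2(ii) now gives (14).

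Write $K_h=h^{-k}K(\cdot/h)$. By Condition 1, the Fourier transform of $K$ satisfies $|1-\widetilde K(ht)|\le\frac12h^2|t|^2\int|u|^2K$. Fourier inversion, (14), and Minkowski's inequality yield

$$(K_h*F)(x)-F(x)=O_p(h^2).\tag{15}$$

Now include the term $m_1$, which may be zero. Write $Y_i^+=m_1(X_i)+Y_i$ and $m^+=m_1+m$. We have $\widehat f(x)\xrightarrow{p}f(x|C)>0$. When $\widehat f(x)>0$, the estimation error equals $\widehat f(x)^{-1}n^{-1}\sum_iG_i$, where

$$G_i=K_h(X_i-x)\big(Y_i^+-m^+(x,C)\big).$$

By (15),

$$E[G_i\mid C]=\int K(u)\big(m_1(x+hu)-m_1(x)\big)f(x+hu|C)\,du+O_p(h^2).$$

Lemma 1 with $N=k+4$ gives $\int|t||\widetilde F|<\infty$ almost surely, so $f(\cdot|C)$ is Lipschitz. By Taylor's theorem and the symmetry of $K$, the displayed integral is also $O_p(h^2)$.

By Section A.1, the function $y\mapsto E[(Y^+-m^+(x,C))^2\mid X=y,C]\,f(y|C)$ is bounded and continuous. Hence, almost surely,

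$$h^k\operatorname{Var}(G_i\mid C)\to\sigma^2(x,C)f(x|C)\int K^2.$$

This proves the rate. Since $E[G_i^4\mid C]=O(h^{-3k})$ and $nh^k\to\infty$, Lyapunov's central limit theorem applies given $C$. Integrating the conditional characteristic functions and using Slutsky's theorem gives the stated limit.

**Part 2.** For $l\ge1$, let $g^{(l)}_{\xi_l}$ be the family used for Proposition 2.2 at $x_0=0$ and sample size $2^l$. Take the $\xi_l$ to be standard normal and independent of each other and of everything else. Set

$$C^*=\sum_{l\ge1}\omega_l\,g^{(l)}_{\xi_l},\qquad\omega_l=\frac1{l(l+1)},\qquad Y_i=C^*(V_i,S_i)+\varepsilon_i.$$

The function $C^*$ is bounded by one and continuous in $v$.

Given $n$, choose $l$ with $2^{l-1}\le n<2^l$. Condition on $C$ and on all $\xi_{l'}$ with $l'\ne l$, and subtract the known terms from the outcomes and the estimand. Lemma 3 with $\omega=\omega_l$, together with (13) for $\lambda^-$, shows that with probability at least $1/4$ the error is at least a constant multiple of $\omega_l\,\rho_{2^l}(\lambda^-)$.

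Since all strengths are at most one, (1) gives $\rho_{2^l}(\lambda^-)\ge(2n)^{-(J-k)/(2J)}$. Also $l\le\log_2(2n)$. This proves the bound. Finally, $(J-k)/(2J)<2/(4+k)$ exactly when $J<k+4$. ∎

### A.5 Proof of Proposition 4

**Part 1.** The conditional variances of $\widehat f(x)$ and $\widehat r(x)$ are $O(1/(nh^k))$, so only their conditional means need attention.

If $J>k$, the means converge because $F$ is bounded and continuous. In addition,

$$\sup_x|\widehat F_T(x)-F(x)|\le\int_{[-T,T]^k}|\overline F-\widetilde F|+\int_{|t|>T}|\widetilde F|=O_p(T^kn^{-1/2})+o_p(1),$$

and (8) gives the uniform statement.

If $J=k$, take $q$ from (7) with $N=k$. Then $\int q(x-sC,s)\,ds$ is a version of $E[U\mid X=x,C]f(x|C)$, and

$$E[UK_h(X-x)\mid C]=\int\big(K_h*q(\cdot,s)\big)(x-sC)\,ds.$$

For almost every $s$, the matrix $s$ is nonsingular, so $x-sC$ has a bounded density. Since $K_h*q(\cdot,s)\to q(\cdot,s)$ in $L_1(\mathbb R^k)$, the integrand converges in mean to $q(x-sC,s)$. Dominated convergence in $s$, applied with $U=1,W_0,\dots,W_k$, completes the proof.

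**Part 2.** Use the design of Section A.3, and let $\mathcal S=[-1,1]^{k\times J}$.

*Step 1: a null set containing a level set of $X$ for every shock.* We construct a Borel map $x(\cdot)$ on $\mathcal C$, with $|x(c)|\le1/2$, for which the compact set

$$\mathcal N=\big\{(y-sc,s):s\in\mathcal S,\ (c,y)\text{ in the closure of the graph of }x(\cdot)\big\}$$

has measure zero.

If $J<k$, take $x(c)=0$. Each section of $\mathcal N$ at a fixed $s$ then lies in a proper subspace of $\mathbb R^k$.

If $J=k$, we need a set of the type introduced by Besicovitch (1928). We follow the universal function idea of Sawyer (1987); see also Wisewell (2004). Let $(P_l)$ be a dense sequence of matrices in $\mathcal S$. Start with $x^{(0)}=0$ and $\epsilon_0=1/2$.

Suppose $x^{(l-1)}$ is affine on each cell of a finite partition of $\mathcal C$ into boxes. After refining the partition, choose $x^{(l)}$ affine with linear part $P_l$ on each cell and with $\sup|x^{(l)}-x^{(l-1)}|\le\epsilon_{l-1}/2$. For each $s$, the set $\{x^{(l)}(c)-sc:c\in\mathcal C\}$ is a finite union of possibly degenerate parallelepipeds whose volumes sum to $|\det(P_l-s)|\,|\mathcal C|$. Their number and diameters are bounded uniformly in $s$. We can therefore choose $\epsilon_l\le\epsilon_{l-1}/2$ so that, for every $s$, the closed $\epsilon_l$-neighborhood of this set has measure at most

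$$|\det(P_l-s)|\,|\mathcal C|+1/l.$$

The limit $x(\cdot)=\lim_lx^{(l)}$ satisfies $\sup|x-x^{(l)}|\le\epsilon_l$ for all $l\ge0$. The section of $\mathcal N$ at $s$ lies in each of these neighborhoods. Along a subsequence with $P_l\to s$, their measures tend to zero. By Fubini's theorem, $|\mathcal N|=0$.

*Step 2: alternating outcomes around $\mathcal N$.* Let $\mathcal N_\delta$ be the closed $\delta$-neighborhood of $\mathcal N$. By compactness, $|\mathcal N_\delta|\to0$ as $\delta\to0$. Let $\zeta$ have density $K$ and be independent of $S$. For every $c$, the random point

$$\big(x(c)+h\zeta-Sc,\ S\big)\tag{16}$$

is within $h|\zeta|$ of $\mathcal N$ and has density at most $h^{-k}\sup K$.

Start with $\delta_1=1/2$. Choose successively an increasing sequence $n_l$ and radii $\delta_{l+1}\le\delta_l/2$ such that

$$\Pr(h_{n_l}|\zeta|>\delta_l)\le1/l,\qquad h_{n_l}^{-k}\,(\sup K)\,|\mathcal N_{\delta_{l+1}}|\le1/l.$$

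Let $g=(-1)^l$ on $\mathcal N_{\delta_l}\setminus\mathcal N_{\delta_{l+1}}$, and let $g=0$ outside these shells. For $h=h_{n_l}$, with probability at least $1-2/l$, the point (16) lies in the $l$-th shell and $x(c)+h\zeta\in D$. By (9), uniformly in $c$,

$$\int_DK_h\big(y-x(c)\big)\,dy=1+O(1/l),\qquad\int_DK_h\big(y-x(c)\big)\,m(y,c)\,dy=(-1)^l+O(1/l).$$

The conditional variances of $\widehat f$ and $\widehat r$ tend to zero. Hence $\widehat m(x(C))-(-1)^l\xrightarrow{p}0$ along the sample sizes $n_l$.

Finally, the same local averages of any continuous function converge to its value at $x(c)$. That value differs by at least 1 from either $1$ or $-1$, which gives the claim about the essential supremum distance. ∎
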